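\documentclass[a4paper,10pt]{article}
\usepackage{times}
\usepackage[margin=2cm]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator*{\avg}{avg}

\title{Lazy Screening Rules for Sparse-Group Lasso and Linear Programming\\ at the Cost of $n^{1/3}$ Passes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When features far outnumber observations, a sparse regression solver spends its time reading the design matrix. Safe screening reduces this cost, but only once the duality gap is small. We bound the cost of getting there for an arbitrary design $X\in\bbR^{n\times p}$. For every fixed $\alpha>0$, the Sparse-Group Lasso with groups of size at most $m$ can be solved to duality gap $\varepsilon$ in
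$\nnz(X)^{2/3}(np)^{1/3}n^{\alpha}+\poly(n,m)$
arithmetic operations, up to factors polylogarithmic in $1/\varepsilon$ and in the data. For large $p$, this is the price of at most $n^{1/3+\alpha}$ passes over $X$. The same bound holds for linear programs with $p$ constraints and $n$ variables, where it improves on the leading terms $\sqrt n\,\nnz(X)$ and $np$ of interior point methods. The algorithm rests on a lazy screening rule, which tolerates large violations of the dual constraints provided that they are brief.
\end{abstract}

\section{Introduction}

In a regression problem with many more features than observations, a small part of the design matrix determines the estimator. One would like the running time to reflect this. The Sparse-Group Lasso \citep{Simon13} is a natural test case: it selects both groups and features within groups, and it contains the Lasso and the Group-Lasso.

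Safe screening rules \citep{ElGhaoui12,Wang14,Fercoq15} remove variables that provably vanish at the optimum. \citet{Ndiaye16} built such rules for the Sparse-Group Lasso from the duality gap, at the group level and at the feature level. They proved that these rules identify the optimal active sets after finitely many iterations. The waiting time depends on the conditioning of the problem, and until the gap is small each iteration may read all of $X$. This leaves a basic question. For an arbitrary design, how many passes over $X$ does it cost to reach a gap at which screening is complete?

The best answers that we know of come from linear programming, since the dual problem has $n$ variables and many constraints. We list them up to logarithmic factors and additive terms polynomial in $n$. Constraint sampling \citep{Clarkson95,Assadi19} and cutting planes \citep{LSW15} cost $n\,\nnz(X)$. For linear constraints, \citet{LS15} obtained $\sqrt n\,\nnz(X)$, and \citet{BLSS20,BLL21} obtained $np$, which is linear for dense matrices. \citet{Liu25} extended the bound $np$ to convex blocks of constant size, with a factor polynomial in the block size for larger blocks. For very sparse matrices, the bound of $\sqrt n$ passes has to our knowledge not been improved.

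Here, we prove the bound
\[
\nnz(X)^{2/3}(np)^{1/3}\,n^{\alpha}=\nnz(X)\,(n/k)^{1/3}\,n^{\alpha},\qquad k=\nnz(X)/p,
\]
for any fixed $\alpha>0$, for the Sparse-Group Lasso and for linear programs. It lowers the exponent $1/2$ to $1/3+\alpha$ for the sparsest designs. It is polynomially smaller than both $\sqrt n\,\nnz(X)$ and $np$ whenever $k\le n^{1-c}$ with $c>3\alpha$. The size of the groups enters only the additive term.

The method has two parts. The first is a screening rule that ignores a constraint unless its violation exceeds about $V$ times a reference slack, or a random inspection catches it. The inspections cost about $V$ passes, and they make violations so brief that averaging the iterates restores feasibility. The second part is a data structure that follows all the correlations up to the tolerance $V$, at a cost of about $V\nnz(X)+np/V^2$. Optimizing over $V$ gives the result.

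Several ingredients are borrowed. Sampling constraints and adding the violated ones is due to \citet{Clarkson95}, and working sets are standard in sparse regression \citep{Johnson15}. Trading the size of violations against the growth of a potential is the width reduction idea of \citet{Christiano11}. It gives the exponent $1/3$ in $\ell_\infty$ regression, with a polynomial dependence on $1/\varepsilon$ \citep{Chin13,JLS22}. Following slacks with heavy hitters on dyadic time scales, while keeping the iterates independent of the sketches, is a technique of the interior point methods above. What is new here is the lazy rule, which makes width reduction work at high accuracy, and the way of tracking the correlations at cost $np/V^2$.

\subsection*{Notation}
The design matrix $X=[X_1,\dots,X_p]\in\bbR^{n\times p}$ has no zero column and $\nnz(X)$ nonzero entries. The set $\mathcal G$ is a partition of $[p]=\{1,\dots,p\}$ into groups of size at most $m$. We write $\norm{\cdot}$ for the Euclidean norm, $\mathcal B$ for its unit ball, $(t)_+=\max(t,0)$, $\mathcal S_\tau$ for soft-thresholding at level $\tau$, and $\avg$ for an average over a finite multiset.

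Time is the number of operations in exact real arithmetic. The number $L\geq2$ bounds the logarithms of $n$, $p$, $1/\varepsilon$ and of the data listed in each statement, and $\tO(\cdot)$ hides factors polynomial in $L$. The symbols $\lesssim$ and $\asymp$ hide constants, and $C$ is a large constant that may change between occurrences. An event holds \emph{with high probability} if its failure probability can be made smaller than any fixed power of $1/L$.

\section{Sampling and sketching reminder}

We use three known results. In the first two, $\log P\lesssim L$.

\begin{proposition}[Row sampling]\label{prop:sampling}
Let $A\in\bbR^{P\times n}$ have rank $n$ and nonzero rows $A_i$.
\begin{enumerate}
\item[(a)] \citep{Cohen15} With high probability, all the leverage scores $A_i^\top(A^\top A)^{-1}A_i$ can be computed within a factor $2$ in time $\tO(\nnz(A)+n^3)$.
\item[(b)] \citep{CohenPeng15} From any positive vector, the iteration $w_i\leftarrow (A_i^\top(\sum_{l}A_lA_l^\top/w_l)^{-1}A_i)^{1/2}$ converges to the $\ell_1$ Lewis weights $w$ of $A$. Let $q$ be a probability vector with $q_i\gtrsim w_i/n$. There is $M=\tO(n)$ such that, with high probability, a sample of at least $M$ independent indices from $q$ satisfies $\avg_i|A_i^\top h|/q_i\asymp\norm{Ah}_1$ for all $h$.
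\end{enumerate}
\end{proposition}

\begin{proposition}[Heavy hitters]\label{prop:hh}
\citep{Charikar02,Larsen16} For every $k\ge1$ there is a random matrix $\Pi_k$ with $\tO(k)$ rows, $P$ columns and $\tO(1)$ nonzero entries per column, with the following property. For a fixed $y\in\bbR^P$, one can compute from $\Pi_ky$, in time $\tO(k)$, a sparse vector $\hat y$ that satisfies $\norm{\hat y-y}_\infty\le\norm{y_{-k}}/\sqrt k$ with probability $1-e^{-CL}$. Here $y_{-k}$ is $y$ without its $k$ entries of largest magnitude.
\end{proposition}
In particular, $\norm{\hat y-y}_\infty\le V$ whenever $\sum_i\min(1,y_i^2/V^2)\le k$.

\begin{proposition}[Tall matrix products]\label{prop:mm}
\citep{Lotti83} For every $\alpha>0$ there is $c$ such that an $n^c\times n$ matrix can be multiplied by an $n\times n$ matrix in $O(n^{c+1+\alpha})$ operations.
\end{proposition}
By splitting into blocks, a $k\times n$ matrix can be multiplied by an $n\times n$ matrix in $O(kn^{1+\alpha})+\poly(n)$ operations.

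\section{Sparse-Group Lasso regression}

Let $y\in\bbR^n$, $\lambda>0$, $\tau\in[0,1]$, and $w_g\ge0$ with $\tau+(1-\tau)w_g>0$. The primal and dual objectives are
\[
P_\lambda(\beta)=\tfrac12\norm{y-X\beta}^2+\lambda\Big(\tau\norm{\beta}_1+(1-\tau)\sum_{g\in\mathcal G}w_g\norm{\beta_g}\Big),\qquad
D_\lambda(\theta)=\tfrac12\norm y^2-\tfrac{\lambda^2}2\norm{\theta-y/\lambda}^2 .
\]
The dual feasible set is $\Delta=\{\theta:\ \norm{\mathcal S_\tau(X_g^\top\theta)}\le(1-\tau)w_g\ \text{for all }g\}$, and the dual solution $\hat\theta$ is the projection of $y/\lambda$ onto $\Delta$ \citep{Ndiaye16}.

\begin{theorem}[Complexity of the Sparse-Group Lasso]\label{th:main}
Fix $\alpha>0$. Let $\lambda$, $1/\lambda$, $\norm y$, $\norm{X_j}$, $w_g$ and $1/(\tau+(1-\tau)w_g)$ be at most $e^L$. A randomized algorithm returns $\beta\in\bbR^p$ and $\theta\in\Delta$ with $P_\lambda(\beta)-D_\lambda(\theta)\le\varepsilon$ in expected time
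\begin{equation}\label{eq:time}
\tO\big(\nnz(X)^{2/3}(np)^{1/3}n^\alpha+\poly(n,m)\big).
\end{equation}
The degree of the polynomial depends only on $\alpha$.
\end{theorem}

\begin{corollary}[Complete screening]
For any $\zeta>0$, time \eqref{eq:time} with $\varepsilon=\lambda^2\zeta^2/18$ suffices to discard safely every feature with $|X_j^\top\hat\theta|\le\tau-\zeta\norm{X_j}$ and every group with $\norm{\mathcal S_\tau(X_g^\top\hat\theta)}\le(1-\tau)w_g-\zeta\norm{X_g}_{\rm Fro}$.
\end{corollary}
\begin{proof}
The GAP safe sphere of \citet[Theorem 2]{Ndiaye16} has radius $\sqrt{2\varepsilon}/\lambda=\zeta/3$. Since $\mathcal S_\tau$ is $1$-Lipschitz, the tests of their Theorem 1 succeed on these features and groups, even with the Frobenius norm of $X_g$.
\end{proof}

\begin{theorem}[Linear programming]\label{th:lp}
Suppose that $\min\{c^\top\theta: X^\top\theta\le b\}$ has a solution $\hat\theta$ of norm at most $R$, and that $R$, $\norm b$, $\norm c$ and $\norm{X_j}$ are at most $e^L$. In time \eqref{eq:time} with $m=1$, one finds with probability at least $9/10$ a point $\theta$ with $c^\top\theta\le c^\top\hat\theta+\varepsilon$ and $X_j^\top\theta\le b_j+\varepsilon$ for all $j$.
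\end{theorem}

Both theorems follow from a statement about the program
\begin{equation}\label{eq:program}
\min_{\theta\in\mathcal B}f(\theta)\quad\text{s.t.}\quad
d_g(\theta):=r_g^2-\sum_{j\in g}(\xi_j(\theta))_+^2\ge0\quad\forall g\in\mathcal G,\qquad \xi_j(\theta):=x_j^\top\theta-b_j .
\end{equation}
Here $f$ is convex, with values and subgradients computable in time $\poly(n)$. We assume $r_g>0$ and $0<\norm{x_j}\le5b_j$, so that $\mathcal B/5$ is feasible. The numbers $r_g^{\pm1}$, $b_j^{\pm1}$ and $\sup_{\mathcal B}|f|$ are at most $e^L$. We put $Z=\sum_j\nnz(x_j)$ and assume $p\ge n$, since otherwise the problem has size $\poly(n)$.

\begin{theorem}\label{th:general}
In time $\tO(Z^{2/3}(np)^{1/3}n^\alpha+\poly(n,m))$ one finds, with probability at least $9/10$, a feasible point $\theta$ of \eqref{eq:program} and a set $\mathcal W'$ of $\tO(\poly(n))$ groups such that
\[
f(\theta)\le\min\{f(\theta'):\ \theta'\in\mathcal B,\ d_g(\theta')\ge0\ \ \forall g\in\mathcal W'\}+\varepsilon .
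\]
\end{theorem}

Sections \ref{sec:rule} to \ref{sec:implementation} prove Theorem~\ref{th:general}. The proofs of the intermediate statements, and the reductions giving Theorems \ref{th:main} and \ref{th:lp}, are in the Appendix.

\section{Lazy screening rule}\label{sec:rule}

The algorithm runs $O(L)$ epochs of $N$ steps each. It keeps a feasible \emph{center} $\theta^0$, an upper bound $G$ on its suboptimality, and a \emph{working set} $\mathcal W$ of groups that only grows. Initially $\theta^0=0$ and $G=2e^L$. The parameter $N\asymp(nmL)^C$ is a power of two, and we set
\[
F=N^4,\qquad \eta=\frac1{m(n+1)F},\qquad \Lambda=CL .
\]
Features and groups are weighted by their cost:
\[
\pi_j=\frac12\Big(\frac{\nnz(x_j)}{Z}+\frac1p\Big),\qquad \pi_g=\sum_{j\in g}\pi_j,\qquad \varpi_j=\frac{\pi_j}{\pi_g}\ge\frac1{m(n+1)}\quad(j\in g).
\]

\subsection{Properties of a group constraint}

The inequality $d_g(\theta)\ge0$ holds if and only if some vector $v\in\bbR^g$ satisfies $v_j\ge\xi_j(\theta)$ and $\norm v\le r_g$. When it holds, we use the \emph{lift}
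\begin{equation}\label{eq:lift}
v_j=\tfrac12\Big(\xi_j+\sqrt{\xi_j^2+\varpi_jd_g}\Big),\qquad s_j=v_j-\xi_j,\qquad \delta=r_g^2-\norm v^2 .
\end{equation}
Thus $s_j$ is a slack at the feature level and $\delta$ is a slack at the group level. Marking the lift of a second point $\theta'$ with primes, define
\[
K_g(\theta,\theta')=\sum_{j\in g}\varpi_j\frac{s_j'}{s_j}+\frac{\delta'+\norm{v'-v}^2}{\delta}
\]
if $d_g(\theta)>0$ and $d_g(\theta')\ge0$, and $K_g=\infty$ otherwise. We also use the convex barrier
\[
\phi_g(\theta)=\min_{v\in\bbR^g}\Big\{-\sum_{j\in g}\varpi_j\log(v_j-\xi_j(\theta))-\log(r_g^2-\norm v^2)\Big\}.
\]

\begin{lemma}\label{lm:group}
The lift satisfies $d_g/2\le\delta\le d_g$ and $v_js_j=\varpi_jd_g/4\le\varpi_j\delta/2$. If $K=K_g(\theta,\theta')$ is finite, then
\begin{gather}
\sum_{j\in g}\frac{\varpi_j|\xi_j'-\xi_j|}{\max(s_j,\sqrt{\varpi_j\delta})}+\frac{2|v^\top(\xi'-\xi)|}{\delta}\le4+3K,\label{eq:dikin}\\
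\phi_g(\theta)-\phi_g\big((1-\eta)\theta+\eta\theta'\big)\ge\eta\big(\tfrac14\min(K,F)-5\big).\label{eq:descent}
\end{gather}
\end{lemma}

\subsection{Feasible boxes}

At the start of an epoch, each group $g\notin\mathcal W$ has positive radii $(\rho_j)_{j\in g}$ and $\rho_g$, and coefficients $(\gamma_j)_{j\in g}$. They define one \emph{probe} per feature and one for the group:
\[
a_j=x_j/\rho_j,\qquad a_g=\sum_{j\in g}\gamma_jx_j/\rho_g .
\]
We index probes by $i$ and write $z_i(\theta)=a_i^\top(\theta-\theta^0)$. The separable convex function
\[
\Gamma_g(z)=\sum_{j\in g}\Big[(\xi_j(\theta^0)+\rho_jz_j)_+^2-\gamma_j\rho_jz_j\Big]+\rho_gz_g-r_g^2
\]
satisfies $\Gamma_g(z(\theta))=-d_g(\theta)$. The probes carry the weights $\pi_j$ and $\pi_g$. To ensure full rank we add the $n$ coordinate vectors as probes, each of weight $1/n$. The total weight is then between $1$ and $3$.

\begin{definition}
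The box of $g$ is \emph{feasible} if $\Gamma_g(z)\le0$ whenever $\norm z_\infty\le1$. A point $\theta\in\mathcal B$ is \emph{close} if $\sum_i\pi_i\min(F,|z_i(\theta)|)\le\Lambda$.
\end{definition}

In the first epoch we take $\rho_j=b_j$, $\rho_g=r_g^2$ and $\gamma=0$. All boxes are then feasible and all points of $\mathcal B$ are close. Each epoch begins by rescaling the probes.

\begin{proposition}[Normalization]\label{prop:normal}
In time $\tO(Z)+\poly(N)$, with high probability, one can move groups of total weight $\tO(n^2m/N^2)$ into $\mathcal W$, delete their probes, and assign powers of two $\kappa_i\ge1$ to the remaining probes so that the following holds. Let
\[
q_i=\pi_i\kappa_i,\qquad\bar a_i=a_i/\kappa_i,\qquad\Sigma=\sum_iq_i\bar a_i\bar a_i^\top,\qquad\norm h_*=\sum_iq_i|\bar a_i^\top h| .
\]
\begin{enumerate}
\item[(a)] $\sum_iq_i\asymp1$, $\ \bar a_i^\top\Sigma^{-1}\bar a_i\lesssim n$, and $|\bar a_i^\top h|\lesssim n\norm h_*$ for all $i$ and $h$.
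\item[(b)] Every close point $\theta$ satisfies $\norm{\theta-\theta^0}_*\le\Lambda$.
\item[(c)] There is $M=\tO(n)$ such that, with high probability, a sample of at least $M$ probes drawn proportionally to $q$ satisfies $\avg|\bar a_i^\top h|\asymp\norm h_*$ and $\avg(\bar a_i^\top h)^2\asymp h^\top\Sigma h$ for all $h$.
\end{enumerate}
\end{proposition}

We also put into $\mathcal W$ every group having a probe with $\kappa_i>N^{5/4}$, but we keep its probes. By (a), these groups have total weight $O(nm/N^{5/4})$.

\subsection{Description of the rule}

We use three samples.
\begin{itemize}
\item A sample $\mathcal Q$ of $\tO(nF^2)$ groups, drawn from $(\pi_g)$ once and for all. It is the initial working set.
\item A \emph{dictionary} $\mathcal D$ of $M$ probes, drawn proportionally to $q$ in each epoch.
\item A larger sample $\mathcal R$ of $\tO(n^3N^2)$ probes, drawn in the same way after $\mathcal D$.
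\end{itemize}
Write $\bar z_i=z_i/\kappa_i$ and $\psi(x)=(1+|x|)\log(1+|x|)-|x|$. The trust region and the potential are
\begin{gather*}
\mathcal K=\Big\{\theta\in\mathcal B:\ \avg_{i\in\mathcal D}|\bar z_i(\theta)|\le C\Lambda\Big\},\qquad
\Psi(\theta)=\frac{1}{C\Lambda L}\Big(\avg_{i\in\mathcal D}\psi(\bar z_i(\theta))+\avg_{i\in\mathcal R}\psi(\bar z_i(\theta))\Big),\\
\Phi(\theta)=\frac{14}{G}\big(f(\theta)-f(\theta^0)+G\big)_++\Psi(\theta)+\avg_{g\in\mathcal Q}\phi_g(\theta).
\end{gather*}
By Proposition~\ref{prop:normal} and the inequality $\psi(x)\le|x|\log(1+|x|)$, the constants can be chosen so that $\mathcal K$ contains every close point and
\begin{equation}\label{eq:trust}
\norm{\theta-\theta^0}_*\lesssim\Lambda,\qquad\max_i|\bar z_i(\theta)|\lesssim n\Lambda,\qquad0\le\Psi(\theta)\le1\qquad\forall\theta\in\mathcal K .
\end{equation}

Call a point \emph{admissible} at step $t$ if it lies in $\mathcal K$ and satisfies the constraints of the current working set. The iterate $\theta_t$ is an admissible point that minimizes $\Phi$ up to $\eta$. We take it in a grid $2^{-b}\mathbb Z^n$ with $b=\tO(1)$ (see Section~\ref{sec:implementation}). The centers are dyadic averages of such points. Hence all iterates and centers lie in a fixed finer grid $\mathcal N\subset\mathcal B$, with $\log|\mathcal N|=\tO(n)$.

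Let $\bar V\ge1$ be a tolerance and $\nu=CL\bar V$. After computing $\theta_t$ we draw $U_t$ uniformly in $[0,1]$ and apply the following rule.

\medskip\noindent\textbf{Feature level inspection:} probe $i$ is inspected if $U_t\le\kappa_i\nu/N$. Set $e_i=0$ if it is inspected, and $e_i=\kappa_i\bar V$ otherwise.

\medskip\noindent\textbf{Group level test:} a group $g\notin\mathcal W$ enters $\mathcal W$ if and only if
\begin{equation}\label{eq:rule}
\min\big\{\Gamma_g(z):\ |z_i-z_i(\theta_t)|\le2e_i\text{ for every probe $i$ of $g$}\big\}>0 .
\end{equation}

A group is therefore left out as long as its violation can be explained by errors on probes that were not inspected. To describe the motion of the iterates, let $\chi(x,x')=(x-x')^2/(1+|x|+|x'|)$.

\begin{proposition}[Iterates]\label{prop:iterates}
The following holds with high probability.
\begin{enumerate}
\item[(a)] There is a \emph{clock} $0=u_1<\dots<u_N=\tO(1)$, computable online, with increments at least $1/N$, such that for all $s<t$
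\begin{equation}\label{eq:clock}
\sum_iq_i\,\chi\big(\bar z_i(\theta_s),\bar z_i(\theta_t)\big)+\avg_{i\in\mathcal D}\chi\big(\bar z_i(\theta_s),\bar z_i(\theta_t)\big)\le u_t-u_s .
\end{equation}
\item[(b)] For every $t$ and every $\theta'\in\mathcal N$ that is admissible at step $t$ and has $f(\theta')\le f(\theta^0)+G$,
\[
f(\theta_t)\le\max\big(f(\theta'),f(\theta^0)-G\big)+G/2,\qquad\sum_{g\in\mathcal G}\pi_g\min\big(F,K_g(\theta_t,\theta')\big)\le141 .
\]
\item[(c)] At every step, the groups with $d_g(\theta_t)\le d_g(\theta^0)/(2F)$ have total weight at most $141/F$. They include all violated groups.
\end{enumerate}
\end{proposition}

\subsection{End of an epoch}

\subsubsection{Computation of the center}

Let $\mathcal T$ consist of the $N/2$ steps $t\ge2$ with the smallest increments $u_t-u_{t-1}$. The next center is
\begin{equation}\label{eq:center}
\theta^+=\tfrac12\theta^0+\tfrac12\avg_{t\in\mathcal T}\theta_t .
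\end{equation}

\begin{proposition}[Averaging restores feasibility]\label{prop:center}
Assume that the boxes are feasible. With high probability, for every group $g$ there is a finitely supported probability measure $\mu_g$ on $\{d_g\ge0\}$ with mean $\theta^+$. It gives mass at least $1/4$ to $\theta^0$, and mass $1/N$ to each step $t\in\mathcal T$ with $d_g(\theta_t)\ge0$. In particular, $d_g(\theta^+)\ge d_g(\theta^0)/4$.
\end{proposition}

After $l$ epochs we therefore have $d_g(\theta^0)\ge4^{-l}r_g^2$ for all $g$, and $\norm{\theta^0}\le1-2^{-l}$.

\subsubsection{Computation of the radii}

Draw a sample $\mathcal T_0$ of $O(L)$ uniform steps from $\mathcal T$. Put into $\mathcal W$ every group with $d_g(\theta_t)\le d_g(\theta^0)/(2F)$ for some $t\in\mathcal T_0$. For a group that remains outside $\mathcal W$, let $(v^t,s^t,\delta^t)$ be the lift of $\theta_t$. Choose $t_g\in\mathcal T_0$ and set
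\begin{equation}\label{eq:radii}
\rho_j=\frac1{40}\min_{t\in\mathcal T_0}\max\Big(s_j^t,\sqrt{\varpi_j\delta^t}\Big),\qquad\gamma=2v^{t_g},\qquad\rho_g=\frac{\delta^{t_g}}{40}.
\end{equation}

\begin{proposition}[New boxes]\label{prop:radii}
With high probability, every such group has a choice of $t_g$ for which its box around $\theta^+$ is feasible. Moreover, let $\theta'\in\mathcal N$ be admissible at all steps, with $f(\theta')\le f(\theta^0)+G$. Then $\theta'$ is close for the new center and probes, whatever the choice of the $t_g$.
\end{proposition}

Since $\Gamma_g$ is separable and convex, feasibility of a box is checked in time $O(|g|)$. The algorithm tries all $t\in\mathcal T_0$. It then replaces $\theta^0$ by $\theta^+$ and $G$ by $3G/4$.

\subsection{Convergence}

\begin{proposition}\label{prop:convergence}
Stop as soon as $G<\varepsilon/4$, and let $f_{\mathcal W}$ be the minimum of $f$ on $\mathcal B$ under the constraints of the final working set. With high probability, the final center satisfies all the constraints of \eqref{eq:program}, and $f(\theta^0)\le f_{\mathcal W}+\varepsilon/2$.
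\end{proposition}

\section{Efficient tracking of the correlations}\label{sec:tracking}

To apply \eqref{eq:rule} we need the vector $\bar z(\theta_t)$, up to the tolerance, at each of the $N$ steps.

\begin{proposition}[Tracking]\label{prop:tracking}
Let $V\ge1$ be a power of two. Suppose that the sequence $(\theta_t,u_t)$ is independent of the random bits of the data structure, and satisfies \eqref{eq:trust} and Proposition~\ref{prop:iterates}(a). With high probability, one can maintain a vector $\tilde z(t)$ with $\norm{\tilde z(t)-\bar z(\theta_t)}_\infty\le\bar V=\tO(V)$, and list the coordinates that change at each step, in total time
\[
\tO\big(VZ+pn^{1+\alpha}/V^2+N\poly(n)\big).
\]
\end{proposition}

The obstacle is that \eqref{eq:clock} is not a Euclidean bound. A probe of magnitude $H$ can move $\sqrt H$ times faster than a typical one, so detecting its effects requires a sketch $H$ times larger. On the other hand, only $\tO(n/H)$ dictionary probes have this magnitude. We therefore write each move in the coordinates of the dictionary and split it by magnitude. The larger sketches are then applied to sparser vectors, and the two factors $H$ cancel. Proposition~\ref{prop:mm} is used once per epoch, to convert the sketches to these coordinates.

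\section{Implementation}\label{sec:implementation}

\begin{algorithm}[ht]
\caption{Working set method with lazy screening}\label{alg:main}
\begin{algorithmic}
\STATE $\theta^0\leftarrow0$, $G\leftarrow2e^L$; draw $\mathcal Q$; $\mathcal W\leftarrow\mathcal Q$; initialize the boxes
\WHILE{$G\ge\varepsilon/4$}
\STATE Normalize the probes (Proposition~\ref{prop:normal}); add to $\mathcal W$ the groups with some $\kappa_i>N^{5/4}$
\STATE Draw $\mathcal D$ and $\mathcal R$; initialize the data structure of Proposition~\ref{prop:tracking}
\FOR{$t\in[N]$}
\STATE Compute $\theta_t$ and $u_t$; update $\tilde z$
\STATE Draw $U_t$; add to $\mathcal W$ the groups satisfying \eqref{eq:rule}
\ENDFOR
\STATE Compute $\theta^+$ by \eqref{eq:center}; draw $\mathcal T_0$; update $\mathcal W$ and the boxes by \eqref{eq:radii}
\STATE $\theta^0\leftarrow\theta^+$, $G\leftarrow3G/4$
\ENDWHILE
\RETURN $\theta^0$, $\mathcal W$
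\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{th:general}]
Run Algorithm~\ref{alg:main} with $V\asymp(np/Z)^{1/3}$ and with the tolerance $\bar V$ of Proposition~\ref{prop:tracking}. There are $O(L)$ epochs, so all the high probability events hold together. We bound the three main costs.

\emph{The screening rule.} Evaluating probe $i$ costs $O(Z\pi_i)$. The inspections of an epoch thus cost $O(\sum_iZ\pi_i\kappa_i\nu)=\tO(VZ)$ in expectation.

At step $t$, consider the box with half-widths $e_i$, centered at $z_i(\theta_t)$ on the inspected probes and at $\kappa_i\tilde z_i(t)$ on the others. Call $g$ \emph{suspect} if $\Gamma_g>0$ on this box. The box contains $z(\theta_t)$ and is contained in the box of \eqref{eq:rule}. Hence every group satisfying \eqref{eq:rule} is suspect, and every suspect group is violated at $\theta_t$. The minimum of $\Gamma_g$ on a box is a sum of one-dimensional minima, each available in closed form. So the list of suspects is maintained in time $O(1)$ per inspected or changed coordinate. We test \eqref{eq:rule} exactly on the suspects, which costs $O(Z/F)$ per step by Proposition~\ref{prop:iterates}(c).

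The rule \eqref{eq:rule} involves only exact values. The iterates it defines are therefore independent of the sketches, and Proposition~\ref{prop:tracking} applies to them. When the tracking succeeds on this sequence, the implementation reproduces it, by induction on $t$.

\emph{The size of the working set.} The steps of an epoch and the sample $\mathcal T_0$ add weight $O(N/F)$ to $\mathcal W$. Including the normalization, the total weight of $\mathcal W\setminus\mathcal Q$ is always $\tO(n^2m/N^{5/4})$. All constraints of $\mathcal W$ can thus be checked in time $\tO(Zn^2m/N^{5/4})+\poly(N)$.

\emph{The iterates.} By Proposition~\ref{prop:center} and the construction \eqref{eq:radii}, all the $d_g(\theta^0)$ and all radii are at least $e^{-\tO(1)}$. So a ball $\mathcal B_0$ of radius $e^{-\tO(1)}$ around $\theta^0$ is admissible, and on it $d_g\ge e^{-\tO(1)}$ and $\Phi\le e^{\tO(1)}$. Also $\Phi\ge-O(L)$ on $\mathcal K$. Shrinking $\mathcal B_0$ toward a minimizer of $\Phi$ gives a ball of radius $e^{-\tO(1)}$ made of admissible $\eta/4$-optimal points, on which still $d_g\ge e^{-\tO(1)}$.

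The ellipsoid method \citep{GLS88} therefore finds an admissible $\eta/2$-optimal point in $\tO(n^2)$ iterations. It needs the barriers only where $d_g\ge e^{-\tO(1)}$, and there they are evaluated by a one-dimensional bisection. Moving slightly toward $\mathcal B_0$ and rounding gives $\theta_t$ on a grid with $b=\tO(1)$. The $N$ steps cost $\tO(Zn^4m/N^{1/4})+\poly(N)$, which is $O(Z)+\poly(N)$ by the choice of $N$.

The remaining operations of an epoch cost $\tO(Z)+\poly(N)$. The total is $\tO(VZ+pn^{1+\alpha}/V^2)+\poly(N)$, which is the stated bound. Markov's inequality turns the expected cost of the inspections into a bound that holds with probability $99/100$.

Finally, run the ellipsoid method once more, to minimize $f$ up to $\varepsilon/2$ under the constraints of $\mathcal W$. Let $\mathcal W'$ be the set of groups that supplied a cut. The same run is valid for $\mathcal W'$, so $f_{\mathcal W}\le f_{\mathcal W'}+\varepsilon/2$. Proposition~\ref{prop:convergence} concludes the proof.
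\end{proof}

\section{Conclusion}

When $p$ is large compared with $n$ and the group size, the Sparse-Group Lasso can be solved and completely screened for the price of $(n/k)^{1/3}n^\alpha$ passes, where $k$ is the average number of nonzero entries of a feature. Accuracy and screening margins enter only through logarithms. The same bound holds for linear programming.

This is a complexity result. The additive polynomial has a large degree, which we have not tried to reduce, and Proposition~\ref{prop:mm} is not a practical algorithm. We do not claim that the exponent $1/3$ is optimal, and it remains open whether time $\tO(\nnz(X)+\poly(n,m))$ can be reached.

\appendix

\section{Proofs}

\begin{proof}[\textbf{Proof of Lemma~\ref{lm:group}}]
Write $d=d_g(\theta)$. For $e\ge0$, the largest root of $v(v-\xi)=e$ satisfies $(\xi)_+^2\le v^2\le(\xi)_+^2+2e$. The lift corresponds to $e=\varpi_jd/4$, which gives the first claims.

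For \eqref{eq:dikin}, write $\xi'-\xi=(v'-v)-(s'-s)$. By Cauchy--Schwarz and $\sum_j\varpi_j=1$, the sum is at most $\norm{v'-v}/\sqrt\delta+1+\sum_j\varpi_js_j'/s_j$. Moreover,
\[
2v^\top(v'-v)=\delta-\delta'-\norm{v'-v}^2,\qquad 2|v^\top(s'-s)|\le\delta\sum_j\varpi_j(1+s_j'/s_j).
\]
The left side of \eqref{eq:dikin} is thus at most $\sqrt K+3+2K\le4+3K$.

For \eqref{eq:descent}, let $v^\circ$ attain the minimum in $\phi_g(\theta)$, with slacks $s^\circ$ and $\delta^\circ$. Stationarity reads $v_j^\circ s_j^\circ=\varpi_j\delta^\circ/2$. The bound on the root gives $d-\delta^\circ\le\delta^\circ\le d$. So $v^\circ$ is given by \eqref{eq:lift} with $d$ replaced by $2\delta^\circ\in[d,2d]$. It follows that $s_j^\circ\le2s_j$, $\delta^\circ\le\delta$ and $\norm{v^\circ-v}^2\le d/4\le\delta/2$. If $K^\circ$ denotes $K$ with $(v^\circ,s^\circ,\delta^\circ)$ in place of $(v,s,\delta)$, then $K\le2K^\circ+1$.

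At the point $(1-\eta)\theta+\eta\theta'$, use the vector $(1-\eta)v^\circ+\eta v'$. Its slacks are $(1-\eta)s_j^\circ+\eta s_j'$ and $(1-\eta)\delta^\circ+\eta\delta'+\eta(1-\eta)\norm{v'-v^\circ}^2$. So the left side of \eqref{eq:descent} is at least
\[
2\log(1-\eta)+\sum_j\varpi_j\log\Big(1+\eta\frac{s_j'}{s_j^\circ}\Big)+\log\Big(1+\eta\frac{\delta'+\norm{v'-v^\circ}^2}{\delta^\circ}\Big).
\]
Since $\log(1+x)\ge\min(x,1)/2$ for $x\geq 0$ and $\varpi_j\ge\eta F$, this is at least $-4\eta+\frac\eta2\min(K^\circ,F)$. This proves \eqref{eq:descent}.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:normal}}]
\emph{Deleting outliers.} This step follows the uniform sampling argument of \citet{Cohen15}. Let the rows of $A$ be $N^2=\sqrt F$ probes drawn proportionally to $\pi$, and let $\ell_i=a_i^\top(I+A^\top A)^{-1}a_i$. A Johnson--Lindenstrauss projection estimates all the $\ell_i$ within a factor $2$ in time $\tO(Z)+\poly(N)$. Repeat this $O(L)$ times with independent samples. Reject a feature or group probe if one of its estimates exceeds $1/2$, and move its group into $\mathcal W$.

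Let $i$ be one more independent draw. Then $\ell_i/(1+\ell_i)=a_i^\top(I+A^\top A+a_ia_i^\top)^{-1}a_i$. By exchangeability and a trace bound, its mean is at most $n/N^2$. A rejected probe has $\ell_i>1/4$ in some repetition, so the rejected probes have expected weight $\tO(n/N^2)$. A group weighs at most $m(n+1)$ times any of its probes. Markov's inequality gives the bound on the weight of the groups moved.

With high probability, every surviving feature or group probe has $\mathbb P_A(\ell_i\le1)\ge1/2$. Let $\theta$ be any close point and $h=\theta-\theta^0$. The sum of $\min(F,|a^\top h|)$ over the rows of $A$ has mean at most $N^2\Lambda\le F/8$. So $\norm{Ah}_1<F/2$ with probability at least $3/4$. Some $A$ therefore satisfies both conditions, and $|a_i^\top h|^2\le\norm h^2+\norm{Ah}^2\le F^2$. This bound also holds for the coordinate probes. The truncation at $F$ is thus inactive on all remaining probes. Since $q_i|\bar a_i^\top h|=\pi_i|a_i^\top h|$, this proves (b) for all close points simultaneously.

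\emph{Scaling.} We regularize the iteration of \citet{CohenPeng15}. Let
\[
\Sigma(\kappa)=\sum_i\frac{\pi_i}{\kappa_i}a_ia_i^\top,\qquad T(\kappa)_i=\big(a_i^\top\Sigma(\kappa)^{-1}a_i/n\big)^{1/2}.
\]
The map $T$ is monotone and homogeneous of degree $1/2$. Hence $1+T$ contracts the distance $\max_i|\log(\kappa_i/\kappa_i')|$ by a factor $2$. Iterate $1+T$ from $\kappa=1$, evaluating it within a constant factor by Proposition~\ref{prop:sampling}(a). The first move has length $O(\log p)$, because $a_i^\top\Sigma(1)^{-1}a_i\le1/\pi_i\le2p$. Each later move is at most half of the previous one, plus a constant. After $O(\log L)$ iterations and a rounding to powers of two, we have $\kappa\ge1$ and $\kappa\asymp1+T(\kappa)$.

Now $\Sigma=\Sigma(\kappa)$, and $\kappa\gtrsim T(\kappa)$ means that $\bar a_i^\top\Sigma^{-1}\bar a_i\lesssim n$. Also $\kappa_i\lesssim1+T(\kappa)_i^2/\kappa_i$ and $\sum_i\pi_iT(\kappa)_i^2/\kappa_i=1$, so $\sum_iq_i\asymp1$. Finally,
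\[
\max_i(\bar a_i^\top h)^2\lesssim n\,h^\top\Sigma h\le n\norm h_*\max_i|\bar a_i^\top h| ,
\]
which completes (a).

For (c), zero probes can be ignored. The Lewis weights of the rows $\pi_ia_i$ are $n\pi_i\kappa_i^*$, where $\kappa^*$ is the fixed point of $T$. For a large constant $C$ we have $T(C\kappa)=\sqrt C\,T(\kappa)\le C\kappa$. Iterating $T$ gives $\kappa^*\le C\kappa$, so Proposition~\ref{prop:sampling}(b) applies and yields the first estimate. The second follows from (a) and the matrix Chernoff bound \citep{Tropp12}.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:iterates}}]
(a) Let $s<t$. The working set grows, so $\theta_t$ and $(\theta_s+\theta_t)/2$ are admissible at step $s$. Hence $\Phi(\theta_t)\ge\Phi(\theta_s)-\eta$ and
\[
\tfrac12\Phi(\theta_s)+\tfrac12\Phi(\theta_t)-\Phi\big(\tfrac{\theta_s+\theta_t}2\big)\le\tfrac12\big(\Phi(\theta_t)-\Phi(\theta_s)\big)+\eta .
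\]
Since $\psi''(x)=1/(1+|x|)$, the corresponding midpoint gap of $\psi$ between $x$ and $x'$ is at least $\chi(x,x')/8$. The other terms of $\Phi$ are convex. With $\chi_i=\chi(\bar z_i(\theta_s),\bar z_i(\theta_t))$ we obtain
\[
\avg_{\mathcal D}\chi_i+\avg_{\mathcal R}\chi_i\lesssim\Lambda L\big(\Phi(\theta_t)-\Phi(\theta_s)+2\eta\big).
\]
By \eqref{eq:trust}, $0\le\chi_i\lesssim n\Lambda$. Hoeffding's inequality and a union bound over pairs of points of $\mathcal N\cap\mathcal K$ give $\sum_iq_i\chi_i\lesssim\avg_{\mathcal R}\chi_i+1/N$. Since $\eta\le N^{-4}$, the clock
\[
u_t=C\Lambda L\big(\Phi(\theta_t)-\Phi(\theta_1)+(t-1)/N\big)
\]
satisfies \eqref{eq:clock} and has increments at least $1/N$. This remains true if $\Phi$ is only evaluated up to $\eta$.

To bound $u_N$, note that $\Phi\ge-O(L)$ on $\mathcal K$ and $\Phi(\theta_N)\le\Phi(\theta^0)+\eta$. At $\theta^0$ we have $d_g\ge e^{-O(L)}$, and the lift has $\delta\ge d_g/2$ and $s_j\ge\varpi_jd_g/(4r_g)$. So $\Phi(\theta^0)=O(L)$.

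(b) Let $f_0=f(\theta^0)-G$. The point $(1-\eta)\theta_t+\eta\theta'$ is admissible, so its potential is at least $\Phi(\theta_t)-\eta$. Use \eqref{eq:descent} for the barriers, convexity for the two other terms, and $0\le\Psi\le1$. After division by $\eta$,
\[
\frac14\avg_{g\in\mathcal Q}\min\big(F,K_g(\theta_t,\theta')\big)+\frac{14}G\Big[(f(\theta_t)-f_0)_+-(f(\theta')-f_0)_+\Big]\le7 .
\]
The first term is nonnegative, which gives the bound on $f(\theta_t)$. Since $f(\theta')-f_0\le2G$, the average over $\mathcal Q$ is at most $140$. By Hoeffding's inequality and a union bound over $\mathcal N^2$, it differs by at most $1$ from the weighted sum over $\mathcal G$, for all pairs of grid points simultaneously.

(c) Each of these groups has $K_g(\theta_t,\theta^0)\ge F$, since $d_g/2\le\delta\le d_g$ for any lift. Apply (b) with $\theta'=\theta^0$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:center}}]
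If $g\in\mathcal W$ before the first step, all iterates satisfy its constraint, and \eqref{eq:center} gives the measure. Fix another group $g$. Its probes have $\kappa_i\le N^{5/4}$. Let $\mathcal C=\{\Gamma_g\le0\}$, and let $z^t$ be the vector of its probe values at $\theta_t$.

For a power of two $\kappa\ge1$, let $\mathcal E_\kappa$ be the centered box with half-width $2\kappa_i\bar V$ if $\kappa_i<\kappa$, and $0$ otherwise. Suppose that $g$ is outside $\mathcal W$ at the start of step $t$ and that $z^t\notin\mathcal C$. Let $\kappa(t)\le\infty$ be the supremum of the $\kappa$ for which $z^t+\mathcal E_\kappa$ misses $\mathcal C$. It is determined before $U_t$ is drawn. If $U_t\le\kappa(t)\nu/N$, the box in \eqref{eq:rule} misses $\mathcal C$, and $g$ enters $\mathcal W$.

Call such a step \emph{missed} if $g$ does not enter. A missed step has $\kappa(t)<N/\nu$. For each $\kappa$, the probability of at least $x$ missed steps with $\kappa(t)=\kappa$ is at most $e^{-x\kappa\nu/N}$. By a union bound over groups and values of $\kappa$, with high probability there are $O(NL/(\kappa\nu))$ such steps.

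We now attach a point $y^t\in\mathcal C$ to the steps. If $z^t\in\mathcal C$, let $y^t=z^t$. At a missed step, choose $y^t\in\mathcal C\cap(z^t+\mathcal E_{2\kappa(t)})$. Its error on probe $i$ is at most $2\kappa_i\bar V$, and vanishes unless $\kappa(t)\ge\kappa_i$. Therefore
\[
\sum_{t\text{ missed}}|z_i^t-y_i^t|\le2\kappa_i\bar V\sum_{\kappa\ge\kappa_i}O\Big(\frac{NL}{\kappa\nu}\Big)=O\Big(\frac{NL\bar V}\nu\Big)\le\frac N{16}
\]
if the constant in $\nu$ is large enough.

The only other step is the one at which $g$ enters $\mathcal W$. It matters only if it belongs to $\mathcal T$. In that case $t\ge2$ and $u_t-u_{t-1}=\tO(1/N)$, and we set $y^t=y^{t-1}$. With $h=\theta_t-\theta_{t-1}$, Proposition~\ref{prop:normal}(a), \eqref{eq:trust} and \eqref{eq:clock} give
\[
(\bar a_i^\top h)^2\lesssim n\sum_lq_l(\bar a_l^\top h)^2\lesssim n^2\Lambda(u_t-u_{t-1}).
\]
So $|z_i^t-z_i^{t-1}|=\tO(nN^{3/4})\le N/8$. The error at this step is at most $N/8+N/16$.

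The errors over $\mathcal T$ thus sum to at most $N/4$ on each probe. Hence $y^0=\frac4N\sum_{t\in\mathcal T}(z^t-y^t)$ has $\norm{y^0}_\infty\le1$, and $y^0\in\mathcal C$ because the box is feasible. Let $\mathcal T'\subset\mathcal T$ be the steps at which $g$ is violated, and let $\theta'$ be the barycenter of $\theta^0$ with mass $1/4$ and of the $\theta_t$, $t\in\mathcal T'$, with mass $1/N$ each. As $z(\theta^0)=0$, the vector $z(\theta')$ is the barycenter of $y^0$ and the $y^t$ with the same masses. So $d_g(\theta')\ge0$.

Define $\mu_g$ by giving mass $1/4$ to $\theta^0$, mass $1/N$ to each $\theta_t$ with $t\in\mathcal T\setminus\mathcal T'$, and the rest to $\theta'$. Its mean is $\theta^+$. The last claim follows from the concavity of $d_g$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:radii}}]
Fix $g$ and lift every point in the support of $\mu_g$. Let $\bar v$ and $\bar s$ be the means of $v$ and $s$. Then $\xi(\theta^+)=\bar v-\bar s$, and
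\[
\bar\delta:=r_g^2-\norm{\bar v}^2=\mathbb E_{\mu_g}\big[\delta+\norm{v-\bar v}^2\big].
\]
Fix $j\in g$. A uniform step $t\in\mathcal T$ takes each value with probability $2/N$, which is twice its mass under $\mu_g$ when $d_g(\theta_t)\ge0$. By Markov's inequality, with probability at least $1/2$, either $d_g(\theta_t)<0$ or
\begin{equation}\label{eq:typical}
\delta^t+\norm{v^t-\bar v}^2\le8\bar\delta\qquad\text{and}\qquad s_j^t\le8\bar s_j .
\end{equation}
So, with high probability, every feature $j$ of every group that remains outside $\mathcal W$ has a step $t_j\in\mathcal T_0$ satisfying \eqref{eq:typical}. Take for $t_g$ any of the $t_j$, and write $(v,s,\delta)$ for the lift at $t_g$.

Let $c=1/40$ and $\norm z_\infty\le1$. Put $x_j'=\rho_jz_j$, and let $x_j''$ be $x_j'$ clipped to the interval of half-width $3c\sqrt{\varpi_j\bar\delta}$. Then $\norm{x''}\le3c\sqrt{\bar\delta}$. If $x_j''\ne x_j'$, then $|x_j'|>c\sqrt{\varpi_j\delta^t}$ for $t\in\{t_j,t_g\}$. By \eqref{eq:radii}, this forces $|x_j'|\le8c\bar s_j$ and $|x_j'|\le cs_j$. In all cases,
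\[
|x_j'-x_j''|\le\min(\bar s_j,\,cs_j),\qquad\text{so that}\qquad\xi_j(\theta^+)+x_j'\le\bar v_j+x_j'' .
\]
Using $2v^\top s\le\delta\le8\bar\delta$ and $\norm{\bar v-v}^2\le8\bar\delta$, we get
\begin{align*}
\Gamma_g(z)&\le\norm{\bar v+x''}^2-2v^\top x'+c\delta-r_g^2\\
&=-\bar\delta+2(\bar v-v)^\top x''+2v^\top(x''-x')+\norm{x''}^2+c\delta\\
&\le(-1+17c+8c+9c^2+8c)\,\bar\delta\le0 .
\end{align*}
The box is feasible.

For the second claim let $h=\theta'-\theta^+$. For each $t\in\mathcal T_0$, write $h=(\theta'-\theta_t)-(\theta^+-\theta_t)$ and apply \eqref{eq:dikin} twice. The new probes of $g$ satisfy
\[
\sum_{j\in g}\varpi_j|a_j^\top h|+|a_g^\top h|\lesssim\sum_{t\in\mathcal T_0}\big(1+K_g(\theta_t,\theta')+K_g(\theta_t,\theta^+)\big).
\]
The function $\min(F,\cdot)$ is concave and subadditive. So the inequality remains true, up to a constant, when each $|a_i^\top h|$ and each $K_g$ is truncated at $F$. The point $\theta^+$ is feasible and lies in $\mathcal K\cap\mathcal N$. It has $f(\theta^+)\le f(\theta^0)+G/4$, by Proposition~\ref{prop:iterates}(b) applied to $\theta^0$. Hence Proposition~\ref{prop:iterates}(b) applies to both $\theta'$ and $\theta^+$. Multiply by $\pi_g$, sum over $g$, and add at most $2$ for the coordinate probes. The result is $O(|\mathcal T_0|)\le\Lambda$, with a constant that does not depend on the epoch.
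\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:convergence}}]
The centers and boxes are feasible by induction, using Propositions \ref{prop:center} and \ref{prop:radii}.

Shrink $\mathcal B/5$ toward a minimizer for the final working set. This gives a point $\theta^\star\in\mathcal N$ that satisfies the constraints of this working set and has $f(\theta^\star)\le f_{\mathcal W}+\varepsilon/4$. It depends on the whole run. This causes no difficulty, because Propositions \ref{prop:normal}, \ref{prop:iterates} and \ref{prop:radii} hold for all comparison points simultaneously. Since the centers are feasible, $f(\theta^\star)\le f(\theta^0)+\varepsilon/4\le f(\theta^0)+G$ in every epoch that is executed.

We show by induction that $\theta^\star$ is close and that $f(\theta^0)-f(\theta^\star)\le G$. Both hold initially. If they hold at the start of an epoch, then $\theta^\star\in\mathcal K$, so $\theta^\star$ is admissible at every step. Proposition~\ref{prop:iterates}(b) gives $f(\theta_t)\le f(\theta^\star)+G/2$. By \eqref{eq:center}, $f(\theta^+)-f(\theta^\star)\le3G/4$. By Proposition~\ref{prop:radii}, $\theta^\star$ is close in the next epoch. At termination, $f(\theta^0)\le f(\theta^\star)+\varepsilon/4\le f_{\mathcal W}+\varepsilon/2$.
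\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:tracking}}]
Write $\bar z^t=\bar z(\theta_t)$. There are at most $3p$ probes. Each has $q_i\ge1/(2p)$ and is evaluated in time $O(Zq_i)$.

\emph{Preprocessing.} Let $\bar A$ be the matrix with rows $\bar a_i$, let $B\in\bbR^{M\times n}$ be the matrix of the dictionary, and let $B^\dagger=(B^\top B)^{-1}B^\top$. By Proposition~\ref{prop:normal}(c),
\begin{equation}\label{eq:contraction}
\sum_iq_i(\bar AB^\dagger x)_i^2\lesssim\norm{BB^\dagger x}^2/M\le\norm x^2/M\qquad\forall x\in\bbR^M .
\end{equation}
For each power of two $k\le C(1+p/V^2)$, draw $\Pi_k$ as in Proposition~\ref{prop:hh} and store $Y_k=(\Pi_k\bar A)B^\dagger$. Forming $\Pi_k\bar A$ costs $\tO(Z+kn)$. By Proposition~\ref{prop:mm}, all the products cost $\tO(pn^{1+\alpha}/V^2+\poly(n))$.

\emph{Time scales.} For $t\ge2$, consider the shortest dyadic interval $[l\sigma,(l+1)\sigma)$ containing both $u_{t-1}$ and $u_t$. Let $\sigma_t$ be its length. The \emph{parent} of $t$ is the first step whose clock lies in this interval. The clock crosses the midpoint of the interval at step $t$, so at most $u_N/\sigma+1$ steps have $\sigma_t=\sigma$.

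We recompute $\tilde z(t)=\bar z^t$ exactly, and sort it by magnitude, at $t=1$ and whenever $\sigma_t>1/V$. There are $\tO(V)$ such \emph{refreshes}, and they cost $\tO(VZ)$. Since $\sigma_t>1/N$, the other steps satisfy
\begin{equation}\label{eq:sum}
\sum_t\sigma_t=\tO(1).
\end{equation}
At such a step, with parent $s$, we set $\tilde z(t)=\tilde z(s)+{}$a sparse approximation of $\bar z^t-\bar z^s$. Along a chain of parents $\sigma$ increases strictly, so a refresh is reached after $O(\log N)$ links. Also, $s$ is either $t-1$ or an ancestor of $t-1$. The corrections can therefore be kept on a stack, where each is added once and removed at most once. It remains to compute each correction with error $\tO(V)$.

\emph{Splitting a move.} Fix such a step $t$. Let $\sigma=\sigma_t\le1/V$, let $s$ be its parent, and let $o\le s$ be the last refresh. Then $u_t-u_s<\sigma$ and $u_t-u_o<1/V$. Put $x=B(\theta_t-\theta_s)$, and $H_l=1+|\bar z_l^s|+|\bar z_l^t|$ for $l\in\mathcal D$. For powers of two $H$ with $1\le H<1/\sigma$, define
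\[
J_H=\{l:\ H\le H_l<2H\},\qquad\text{and let}\qquad J_{1/\sigma}=\{l:\ H_l\ge1/\sigma\}.
\]
Let $x_J$ be $x$ with the entries outside $J$ set to zero, and $y^H=\bar AB^\dagger x_{J_H}$. Then $\bar z^t-\bar z^s=\sum_Hy^H$. By the definition of $\mathcal K$, $|J_H|=\tO(n/H)$.

Let $E=\{i:|\bar z_i^o|>1/\sigma\}$. This set is read from the sorted list, and $\sum_{i\in E}q_i=\tO(\sigma)$ by \eqref{eq:trust}. We claim that for every class, including $H=1/\sigma$,
\begin{equation}\label{eq:capacity}
\sum_{i\notin E}q_i\min\big(1,(y_i^H)^2/V^2\big)\lesssim\sigma H/V^2 .
\end{equation}
For $H<1/\sigma$, \eqref{eq:clock} gives $\norm{x_{J_H}}^2\le2HM\sigma$, and \eqref{eq:capacity} follows from \eqref{eq:contraction}.

For the top class, write $y^{1/\sigma}=(\bar z^t-\bar z^s)-y'$, where $y'$ is the sum of the lower classes. The same argument gives $\sum_iq_i(y_i')^2\lesssim1$. So it suffices to prove \eqref{eq:capacity} for $\bar z^t-\bar z^s$, with right side $1/V^2$. There are two kinds of probes outside $E$.
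\begin{itemize}
\item If $\max(|\bar z_i^s|,|\bar z_i^t|)\le3/\sigma$, then $(\bar z_i^t-\bar z_i^s)^2\le(7/\sigma)\chi(\bar z_i^s,\bar z_i^t)$. By \eqref{eq:clock}, these probes contribute at most $7/V^2$.
\item Otherwise, since $|\bar z_i^o|\le1/\sigma$, one of $\chi(\bar z_i^o,\bar z_i^s)$ and $\chi(\bar z_i^o,\bar z_i^t)$ is at least $4/(5\sigma)$. By \eqref{eq:clock}, these probes have total $q$-weight $O(\sigma/V)=O(1/V^2)$.
\end{itemize}
This proves \eqref{eq:capacity}.

\emph{Computing the correction.} On $E$ we compute $\bar z^t-\bar z^s$ exactly, in time $\tO(Z\sigma)$. For each nonempty class $J_H$, let $k\asymp1+p\sigma H/V^2$ be a power of two. It is within the stored range because $\sigma H\le1$. By \eqref{eq:capacity} and $q_i\ge1/(2p)$, we can choose it so that $\sum_{i\notin E}\min(1,(y_i^H)^2/V^2)\le k$.

The sketch $\Pi_ky^H=Y_kx_{J_H}$ uses only $|J_H|$ columns of $Y_k$. Computing it costs
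\[
\tO(k|J_H|)=\tO(n+pn\sigma/V^2).
\]
We compute the entries of $y^H$ in $E$ directly from $B^\dagger x_{J_H}$ and subtract their contribution, in time $\tO(Z\sigma+n^2)$. Decoding then approximates $y^H$ outside $E$ within $V$. It costs $\tO(k)$, which is covered by the last display since $J_H$ is nonempty. The sum of these $O(\log N)$ vectors is the correction outside $E$.

The decoded vectors do not depend on the matrices $\Pi_k$, so a union bound shows that all decodings succeed. The step costs $\tO(\sigma_t(Z+pn/V^2)+n^2)$. Summing with \eqref{eq:sum} completes the proof.
\end{proof}

\section{Reduction to the normalized program}

\begin{proof}[\textbf{Proof of Theorems \ref{th:main} and \ref{th:lp}}]
Consider constraints $\sum_{j\in g}(x_j^\top\theta-b_j)_+^2\le r_g^2$ with arbitrary $b_j$ and $r_g\ge0$, and suppose that they have a solution of norm at most $R$. Let $D=1+2\max_j(R\norm{x_j}+|b_j|)$ and $\varepsilon'>0$. Take as variable the point $(\theta/(2R),t)$ of the unit ball of $\bbR^{n+1}$. Replace $r_g$ by $r_g+\varepsilon'$, and set
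\[
\xi_j=x_j^\top\theta-b_j-D(1-2t),\qquad\tilde f=f(\theta)+K(1-2t)_+ .
\]
The new rows have norm at most $\sqrt5D$ and the new offsets are at least $D/2$. This is an instance of \eqref{eq:program}, with one more nonzero entry per row. Points with $\norm\theta\le R$ and $t=1/2$ belong to the unit ball. So Theorem~\ref{th:general} returns $(\theta,t)$ and $\mathcal W'$ with
\begin{equation}\label{eq:reduction}
f(\theta)+K(1-2t)_+\le\min\{f(\theta'):\ \norm{\theta'}\le R,\ \theta'\text{ satisfies the original constraints of }\mathcal W'\}+\varepsilon' .
\end{equation}
Choose $K\geq\sqrt mD\,(2\sup_{2R\mathcal B}|f|+\varepsilon')/\varepsilon'$. Then \eqref{eq:reduction} gives $\sqrt mD(1-2t)_+\le\varepsilon'$, and hence
\begin{equation}\label{eq:almost}
\Big(\sum_{j\in g}(x_j^\top\theta-b_j)_+^2\Big)^{1/2}\le r_g+2\varepsilon'\qquad\forall g\in\mathcal G .
\end{equation}
In both applications below, $\log K$ and $\log(1/\varepsilon')$ are $O(L)$. With singleton groups, $r_g=0$, $f(\theta)=c^\top\theta$ and $\varepsilon'=\varepsilon/2$, this proves Theorem~\ref{th:lp}.

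For Theorem~\ref{th:main}, take $f=-D_\lambda$, $R=1+\norm y/\lambda$ and $r_g=(1-\tau)w_g$. Use two rows per feature, since
\[
\mathcal S_\tau(X_j^\top\theta)^2=(X_j^\top\theta-\tau)_+^2+(-X_j^\top\theta-\tau)_+^2 .
\]
Let $P'$ be the optimal value of the Sparse-Group Lasso restricted to the groups of $\mathcal W'$. Its dual solution is the projection of $y/\lambda$ onto a convex set containing $0$, so it has norm at most $R$. By \eqref{eq:reduction} and strong duality, $D_\lambda(\theta)\ge P'-\varepsilon'$.

The set $\{\xi:\norm{\mathcal S_\tau(\xi)}\le(1-\tau)w_g\}$ is convex and contains the Euclidean ball of radius $\tau+(1-\tau)w_g\ge e^{-L}$. By \eqref{eq:almost}, $X_g^\top\theta$ is within distance $2\varepsilon'$ of it. So $\theta/(1+2e^L\varepsilon')$ belongs to $\Delta$. This rescaling changes $D_\lambda$ by at most $e^{O(L)}\varepsilon'$.

The restricted primal problem has $\tO(m\poly(n))$ variables and a solution of norm $e^{O(L)}$. The ellipsoid method finds $\beta$ with $P_\lambda(\beta)\le P'+\varepsilon'$ in time $\tO(\poly(n,m))$. For $\varepsilon'=\varepsilon e^{-CL}$ the duality gap is at most $\varepsilon$.

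Dual feasibility and the gap are checked in one pass. We restart whenever this check fails or the time bound is exceeded. The expected number of runs is $O(1)$, and the output is always correct.
\end{proof}

\end{document}
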